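# Valuations for Missorted Spike Trains from Finite-State Refractory Networks

Claude

*Autonomous unpublished manuscript*

**Hypotheses about neural activity concern the spikes that neurons fire, but they are compared on the spikes that a sorter reports. A robust valuation limits the resulting bias. We show that the bias can be removed, without ground truth or known error rates. We consider binned networks with finite memory, refractory periods, and hidden states, driven by a stimulus that can stay constant. Spikes are independently missed or misassigned, with an assignment matrix of full column rank, and Poisson bursts of false spikes are added at activity-dependent rates. Suppose there are fewer hidden states than bins in the shortest refractory period. Then the law of the sorted data determines the number of neurons, the miss and misassignment rates, and the law of the true spike trains, provided that the neurons are known to share one miss rate, or that the network is nondegenerate with distinct refractory periods. The bound on hidden states is sharp, and two neurons with equal refractory periods can conceal unequal miss rates. Given also a mixing stimulus and known bounds on memory and bursts, all bounded finite-window valuations of the unobserved true trains can be estimated at rate $T^{-1/2}$, for each fixed network and sorter.**

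## 1 Introduction

In spike train prediction, competing hypotheses are ranked by a valuation, which scores a predicted conditional intensity against a recorded spike train. Itskov, Curto, and Harris (2008) studied the log likelihood valuation L and a quadratic valuation Q. They proved that both are consistent for generalized tuning curve (GTC) models, in which firing depends on a stimulus and a finite spiking history. They also found that Q withstands simulated spike sorting errors much better than L.

The consistency theorem, however, assumes that there are no such errors. On missorted data, both valuations select the intensity of the reported spikes. Sorting errors can be substantial (Harris, Henze, Csicsvari, Hirase, & Buzsáki, 2000), they distort measures of synchrony (Pazienti & Grün, 2006), and recording for longer does not reduce their effect. We ask whether a valuation can remain consistent for the true spike trains when the error rates are unknown and need not be small.

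Existing methods address parts of this question. Refractory period violations are used to estimate false positives, while spikes lost below the detection threshold are estimated by extrapolating an assumed amplitude distribution (Hill, Mehta, & Kleinfeld, 2011; see also Vincent & Economo, 2024). Lund and Rudemo (2000) gave likelihood methods for point processes with missing and spurious points. Bonnet, Cheysson, Martinez Herrera, and Sangnier (2024) proved identifiability for certain parametric Hawkes processes with added Poisson noise.

For hidden Markov models, identifiability is known for generic parameters (Petrie, 1969) and for transition matrices of full rank (Gassiat, Cleynen, & Robin, 2016; Alexandrovich, Holzmann, & Leister, 2016; for higher-order chains, Sarkar & Dunson, 2018). The rank condition already fails for one neuron whose memory exceeds its refractory period: two histories that end in a spike and differ only in their oldest bin give equal rows.

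Our main result (theorem 1) recovers the law of the true spike trains from data containing false, misassigned, and missed spikes together. The assignment matrix must have full column rank, but there is no rank condition on the transition matrix. The theorem covers every GTC network with distinct refractory periods of at least two bins, as long as all patterns allowed by refractoriness can occur. With a common miss rate or a nondegeneracy condition, it also permits hidden states, up to one fewer than the number of bins in the shortest refractory period. One more hidden state makes it false. In section 4, we use the theorem to construct corrected versions of L and Q.

The main difficulty lies with the missed spikes, which leave no event in the data. They can be counted because a missed spike still makes its neuron refractory, and so changes the statistics of the apparent silences.

## 2 Spike Train Prediction with Sorting Errors

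**2.1 Networks.** As in the consistency theorem of Itskov et al. (2008), we discretize time and the stimulus. The activity of $n$ neurons in bin $t$ is a *letter* $s_t\in\{0,1\}^n$. We write $0$ for the silent letter and $e_\beta$ for a lone spike of neuron $\beta$.

Neuron $\beta$ has a refractory period of $R_\beta$ bins. A word is *admissible* if any two spikes of each neuron $\beta$ are at least $R_\beta$ bins apart. We put $R=\min_\beta R_\beta$.

The stimulus $x$ is a stationary process with finitely many values. We assume there is a known value $x_0$ at which it stays for any given number of bins with positive probability. This includes the case of no stimulus.

The state of the network is a pair $(H_t,j_t)$ in a finite set $S$. Here $H_t=s_{t-D}\cdots s_{t-1}$ is the spiking history, with $D\ge\max_\beta R_\beta$, and $j_t\in\{1,\dots,k\}$ is a hidden state. Given the whole stimulus, the network evolves by

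$$\Pr(s_t=a,\ j_{t+1}=j'\mid x,\ \text{past})=F(a,j'\mid x_t,H_t,j_t).\tag{2.1}$$

The transitions of positive probability form a directed graph on $S$, with edges labeled by letters. We assume that this graph is the same for all stimulus values, that it is strongly connected and aperiodic, and that its path labels are exactly the admissible words. Equation 2.1 then defines a unique stationary process.

For $k=1$, these are population GTC models. The hidden state can represent a brain state or the currently active assembly, and it may be influenced by the spikes. Our main hypothesis will be

$$k<R.\tag{2.2}$$

With a 2 ms refractory period and sampling at 20 kHz, this allows 39 hidden states.

**2.2 Sorting Errors.** The sorter reports counts $y_{t\alpha}$ in clusters $\alpha=1,\dots,m$. Each spike of neuron $\beta$ is independently assigned to cluster $\alpha$ with probability $P_{\alpha\beta}$, or is missed. Its *detection probability* is $p_\beta=\sum_\alpha P_{\alpha\beta}$. We write $d$ for the trains of detected spikes with their correct labels.

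We assume that $P$ has rank $n$, so that in particular $p_\beta>0$. It need not be close to the identity. The clusters could be the cells of an arbitrary partition of waveform space.

False spikes arrive in bursts. A burst shape $b$ consists of at most $K$ events, each with a cluster and a lag in $\{0,\dots,K-1\}$. Put $\omega_t=(x_t,H_t,j_t,s_t)$. Given the process $\omega$, the number of bursts of shape $b$ starting at $t$ is Poisson with an arbitrary mean $\nu_b(\omega_t)\ge0$. These numbers are conditionally independent of one another and of the assignments. Contamination may therefore follow the activity of the network.

A *system* is a network together with a sorter. Only $(x,y)$ is observed.

## 3 Recovering the True Spike Statistics

**3.1 Statement of the Result.** For each letter $a$, let $A_a$ be the $S\times S$ matrix of probabilities of the transitions labeled $a$ at stimulus $x_0$. Matrices act on row vectors. For a word $v=a_1\cdots a_t$, put $A_v=A_{a_1}\cdots A_{a_t}$. For $w\in\mathbb R^n$, define

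$$A(w)=\sum_a w^aA_a,\qquad Z_t(w)=\operatorname{tr}A(w)^t,$$

where $w^a=\prod_\beta w_\beta^{a_\beta}$. Thus $Z_t(w)$ is a sum over firing patterns of period $t$, with a weight $w_\beta$ for each spike of $\beta$.

The *block* of a history $h$ is the space of vectors supported on the states $(h,j)$. If $hv$ is admissible and ends in $h$, then $A_v$ maps this block to itself. We call its restriction a *return matrix* at $h$.

**Definition.** *A network has full support if $S$ contains every pair $(h,j)$ with $h$ admissible, and $F(a,j'\mid x_0,h,j)>0$ whenever $ha$ is admissible. It is nondegenerate if, in addition, the return matrices at each $h$ have no common invariant subspace other than zero and the whole block. It is nonresonant if $w=0$ is the only real solution of $Z_t(w)=Z_t(0)$ for all $t\ge1$.*

Nondegeneracy rules out redundant hidden states. Every network with $k=1$ is nondegenerate.

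**Theorem 1.** *Suppose two systems give the same law to $(x,y)$. Then they have the same number of neurons and, after relabeling, the same ratios $P_{\alpha\beta}/p_\beta$ and the same law of $(x,d)$.*

*Suppose also that both satisfy $k<R$, and that one of the following holds:*

*(a) Within each system, all neurons have the same detection probability.*

*(b) The first network is nondegenerate, and its refractory periods are distinct.*

*(c) The first network is nondegenerate and nonresonant.*

*Then the two systems have the same matrix $P$ and the same law of $(x,s)$.*

Case (a) includes every single neuron with $k<R$. Case (c) deals with populations in which some refractory periods coincide. We show in appendix A that it holds for almost every network with full support when $D\ge\max_\beta R_\beta+n$.

We prove the theorem in sections 3.2 and 3.3. Primes refer to the second system, and operations on vectors such as $p$ are coordinatewise.

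**3.2 False and Misassigned Spikes.** Fix a window of bins $1,\dots,W$ and a stimulus word $\chi$ on it. The law of the data determines

$$\Phi_\chi(z)=\mathbb E\Big[1_{\{x_1\cdots x_W=\chi\}}\prod_{t,\alpha}z_{t\alpha}^{y_{t\alpha}}\Big].$$

Given $\omega$, the generating function of the counts is

$$e^{C_\omega(z)}\prod_{t,\beta}\Big(1+\sum_\alpha P_{\alpha\beta}(z_{t\alpha}-1)\Big)^{s_{t\beta}}.\tag{3.1}$$

Here $C_\omega(z)=\sum_{t,b}\nu_b(\omega_t)(z^{b,t}-1)$, where the monomial $z^{b,t}$ records the events of the burst that fall in the window. The polynomial $C_\omega$ vanishes at $z=1$, and only finitely many such polynomials occur. Collecting terms gives a finite sum

$$\Phi_\chi=\sum_C G_Ce^C$$

with polynomial coefficients $G_C$. Distinct exponents have nonconstant differences, so this decomposition is unique by the following classical fact.

**Lemma 1.** *If $G_i$ and $C_i$ are polynomials, the differences $C_i-C_l$ are nonconstant for $i\ne l$, and $\sum_iG_ie^{C_i}=0$, then every $G_i$ is zero.*

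**Proof.** Discard the zero terms, and restrict to a line on which the remaining $G_i$ are nonzero polynomials and the differences are nonconstant. It is thus enough to treat one variable. Take a shortest nontrivial relation, which has at least two terms. Divide by $e^{C_1}$ and differentiate until $G_1$ disappears. No other term disappears, because $G'+GC'\ne0$ when $G\ne0$ and $C$ is nonconstant. This gives a shorter relation, a contradiction. □

The data therefore determine $G_\chi=\sum_CG_C$. By equation 3.1, this is the generating function with all false spikes removed.

Now sum $G_\chi$ over $\chi$, and set $z_{1\alpha}=1+u_\alpha$ and $z_{t\alpha}=1$ for $t>1$. All neurons can fire in the same bin, so the result is a polynomial of degree exactly $n$. Its part of highest degree is

$$\Pr\big(s_1=(1,\dots,1)\big)\prod_{\beta=1}^n\Big(\sum_\alpha P_{\alpha\beta}u_\alpha\Big).$$

Unique factorization determines the columns of $P$ up to order and scale. (Vidal, Ma, & Sastry, 2005, use the same device to separate hyperplanes.) Normalizing the columns gives $\bar P_{\alpha\beta}=P_{\alpha\beta}/p_\beta$.

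Since $\bar P$ has rank $n$, the variables $\zeta_{t\beta}=1+\sum_\alpha\bar P_{\alpha\beta}(z_{t\alpha}-1)$ can be given arbitrary values. In these variables,

$$G_\chi=\mathbb E\Big[1_{\{x_1\cdots x_W=\chi\}}\prod_{t,\beta}(1-p_\beta+p_\beta\zeta_{t\beta})^{s_{t\beta}}\Big],\tag{3.2}$$

which is the generating function of $d$. This proves the first part of theorem 1.

If $p$ is known, the substitution $\zeta=1+(z-1)/p$ in equation 3.2 gives the law of $(x,s)$. It remains to prove that $p=p'$.

**3.3 Missed Spikes.** The law of $d$ does not determine the matrices $A_a$. It does determine a reduced form of their thinned versions, and we compare the eigenvalues of these reduced matrices. The reduction is the standard minimal realization of Schützenberger (1961; see also Jaeger, 2000). Sums over periodic orbits were used as invariants of Markov chains by Parry and Williams (1977).

*3.3.1 Reduction.* Take $W\ge|S|+|S'|$, and let $E$ be the event $x_1=\dots=x_W=x_0$. Let $\mu$ be the law of $(H_1,j_1)$ given $E$. Define matrices $B_a$ and a function $g$ on words by

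$$\sum_az^aB_a=A(1-p+pz),\qquad g(v)=\mu B_v\mathbf 1.$$

For $|v|\le W$, the number $g(v)$ is the probability, given $E$, that $d_1d_2\cdots$ begins with $v$. Hence $g=g'$ on these words.

In fact $g=g'$ on all words. The span of the vectors $(\mu B_v,\mu'B'_v)$ with $|v|\le\ell$ increases strictly with $\ell$ until it stabilizes, which happens by $\ell=|S|+|S'|$. The difference $g(v)-g'(v)$ is a fixed linear function of this vector.

The subwords of words with $g>0$ are exactly the admissible words. The two systems therefore have the same refractory periods.

Let

$$U=\operatorname{span}\{\mu A_v\},\qquad N=\{\eta\in U:\eta A_v\mathbf 1=0\text{ for all }v\},$$

where $v$ ranges over all words, including the empty word. Both spaces are invariant under every $A_a$. Write $\bar A(w)$ for the map induced by $A(w)$ on $U/N$.

Since every $p_\beta$ is positive, the $A_a$ and the $B_a$ are linear combinations of one another. Thus $U$ and $N$ can equally be defined using the $B_a$. Sending $\eta$ to the function $v\mapsto\eta B_v\mathbf 1$ identifies $U/N$ with the span of the functions $g_u(v)=g(uv)$. Under this identification, $B_a$ acts by $g_u\mapsto g_{ua}$.

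This description involves only $g$. Consequently, $\bar A(1-p+pz)$ and $\bar A'(1-p'+p'z)$ are similar for every $z$. Choosing $z=1-1/p'$, we find that

$$\bar A(w)\text{ is similar to }\bar A'(0),\qquad\text{where }w=1-p/p'.\tag{3.3}$$

We must show that this $w$ is zero.

*3.3.2 The Spectrum of Silence.* The hypothesis $k<R$ is used in the following lemma.

**Lemma 2.** *With $w$ as in equation 3.3, $\bar A(w)$ and $\bar A(0)$ have the same nonzero eigenvalues, counted with multiplicity.*

**Proof.** After $D$ silent bins, the network is in one of at most $k$ states. Thus $A(0)^D$ has rank at most $k$, and $\bar A(0)$ has at most $k\le R-1$ nonzero eigenvalues. The same argument for the second system, together with equation 3.3, shows that $\bar A(w)$ has at most $k'\le R-1$.

Let $v$ be a word of length $t<R$ that contains a spike. Then $vv$ is inadmissible, so $A_v^2=0$. The map induced by $A_v$ on $U/N$ therefore has trace zero. Expanding $\bar A(w)^t$ as a sum over words gives

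$$\operatorname{tr}\bar A(w)^t=\operatorname{tr}\bar A(0)^t,\qquad 1\le t\le R-1.$$

Pad both lists of nonzero eigenvalues with zeros to length $R-1$. Their first $R-1$ power sums agree, so the lists agree by Newton's identities. □

*3.3.3 A Common Miss Rate.* In case (a), all coordinates of $w$ are equal. If $p\ne p'$, we may exchange the systems so that $w>0$.

The matrix $A(w)$ is then irreducible, dominates $A(0)$ entrywise, and differs from it. By the Perron-Frobenius theorem (Seneta, 1981), its spectral radius $\rho$ is strictly larger than that of $A(0)$. It also has a positive right eigenvector $r\le\mathbf 1$ for $\rho$, so

$$\mu A(w)^t\mathbf 1\ge\rho^t\mu r.$$

The left side can be computed in $U/N$. Hence $\bar A(w)$ has spectral radius at least $\rho$, while $\bar A(0)$ has spectral radius less than $\rho$. This contradicts lemma 2.

*3.3.4 Unequal Miss Rates.* Now $w$ may have coordinates of both signs. We first show that for a nondegenerate network, the reduction does not change traces.

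Strong connectivity gives, for every $h$, a nonzero vector $\mu A_v$ in the block of $h$. The intersection of $U$ with this block is invariant under the return matrices, so it is the whole block. Thus $U=\mathbb R^S$.

The intersection of $N$ with a block is also invariant. It contains no nonzero nonnegative vector, so it is zero. Each $A_v$ with $|v|=D$ maps into a single block and preserves $N$, and therefore annihilates $N$. It follows that $A(w)$ and $A(0)$ are nilpotent on $N$. Lemma 2 now gives

$$Z_t(w)=Z_t(0)\qquad\text{for all }t\ge1.\tag{3.4}$$

This proves case (c).

For case (b), suppose $w\ne0$. Among the neurons with $w_\beta\ne0$, take the one with the shortest refractory period, and put $t=R_\beta$. In an admissible pattern of period $t$, this neuron fires at most once per period. No other neuron with nonzero weight can fire at all. Hence

$$Z_t(w)-Z_t(0)=t\,w_\beta\operatorname{tr}\big(A_{e_\beta}A_0^{t-1}\big).\tag{3.5}$$

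The trace is positive by full support, contradicting equation 3.4. Thus (b) is a special case of (c), and theorem 1 is proved. □

For one nondegenerate neuron with $k<R$, the proof gives a formula. The map $\bar B(z)=\bar A(1-p+pz)$ is determined up to similarity by the data. Apply the identity $\log\det(I-\tau M)=-\sum_t\tau^t\operatorname{tr}(M^t)/t$, using equation 3.5 and $\deg\det(I-\tau A_0)<R$. The coefficient of $\tau^R$ in $\det(I-\tau\bar B(z))$ is then

$$-(1-p+pz)\operatorname{tr}\big(A_1A_0^{R-1}\big).$$

Its root $z_*$ gives $p=1/(1-z_*)$.

**3.4 Sharpness.** The bound $k<R$ cannot be replaced by $k\le R$, for any $R$. Consider one neuron that fires with a fixed probability in $(0,1)$ whenever it is not refractory, and detect its spikes with probability $p<1$. The detected train is itself a network with $R$ hidden states, which record how many refractory bins the original neuron has left. Observed without errors, this second network gives the same data.

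Without a common miss rate, a condition such as (b) or (c) is needed even when $k=1$. In appendix B we construct two networks, each with $R_1=R_2=2$, such that missing spikes of neuron 1 in the first cannot be distinguished from missing spikes of neuron 2 in the second.

The rank condition on $P$ cannot be dropped either. Take two neurons with equal columns, $k=1$, and a kernel symmetric under their exchange. After a silent history, transfer a little probability from $e_1$ to $e_2$. This changes the law of $s$. By symmetry, the total counts until the next silent history have the same law as before, so without false spikes the law of the data is unchanged.

## 4 Corrected Valuations

A *window valuation* is a time average

$$\mathcal V_\varphi(x,s)=\frac1{T-W+1}\sum_{t=0}^{T-W}\varphi(x_{t+1},s_{t+1},\dots,x_{t+W},s_{t+W}).$$

Let $\Delta$ be the bin width, and let $\lambda$ be a prediction for neuron $\beta$ in a designated bin $t$ of the window, computed from the window. The binned forms of Q and L correspond to

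$$\varphi_{\mathrm Q}=\frac{2\lambda s_{t\beta}}{\Delta}-\lambda^2,\qquad \varphi_{\mathrm L}=\frac{s_{t\beta}\log\lambda}{\Delta}-\lambda.$$

The first is bounded when $\lambda$ is bounded. The second is bounded when $\lambda$ lies between two positive constants.

Given an estimate $\hat\pi$ of the law of a window of $(x,s)$, we define the *corrected valuation*

$$\hat{\mathcal V}_\varphi=\mathbb E_{\hat\pi}\,\varphi.$$

To fix labels, we order the neurons lexicographically by their columns of $P$. We pad with silent neurons and zero columns up to $m$ when comparing different values of $n$.

**Theorem 2.** *Fix $m,D,K,W$, the stimulus alphabet, and $x_0$. There are estimators $\hat n,\hat P,\hat\pi$, computed from $(x_t,y_t)_{1\le t\le T}$, with the following property. Consider any system with $k<R$ that has a common detection probability or is nondegenerate and nonresonant. If its stimulus has summable strong mixing coefficients, then $\Pr(\hat n=n)\to1$ and*

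$$\|\hat P-P\|+\sup_{|\varphi|\le1}\big|\hat{\mathcal V}_\varphi-\mathcal V_\varphi(x,s)\big|=O_{\Pr}(T^{-1/2}).\tag{4.1}$$

*The bound holds for each fixed system. It is not asserted uniformly over systems.*

The proof is in appendix C. The estimator fits finitely many higher-order correlograms of $y$ in Euclidean distance.

Equation 4.1 holds for all predictions at once, whether or not they are correctly specified. In any family with uniformly bounded scores, a maximizer of the corrected valuation therefore comes within $O_{\Pr}(T^{-1/2})$ of the best value on the true spike trains. This is the order of the sampling fluctuations present with perfect sorting.

For linear peer prediction with a kernel of finite support, the corrected Q is still a concave quadratic function of the weights. Its coefficients are the rates and pairwise moments of $\hat\pi$. Once these have been estimated, fitting remains a linear problem, as in Itskov et al. (2008).

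## 5 Conclusion

We have shown that, under the hypotheses of theorem 1, false, misassigned, and missed spikes can all be corrected using the recording alone. False spikes enter the generating function through exponential factors, and misassignments are read from its term of highest degree. Missed spikes are found from the spectrum of silence, as long as there are fewer hidden states than refractory bins. Under the further assumptions of theorem 2, hypotheses can be compared asymptotically as if the sorting had been perfect.

The errors we allow are independent across true spikes, so overlapping waveforms and amplitude changes within bursts are not covered. Our general estimator also uses long windows and rare firing patterns. We have not bounded its running time or the constants in equation 4.1. Finding how much of the correction is possible at practical recording lengths remains open.

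## Appendix A: Almost Every Network Satisfies Case (c)

**Proposition 1.** *Fix $n$, $k$, the refractory periods, and $D\ge\max_\beta R_\beta+n$. Lebesgue-almost every kernel at $x_0$ with full support is nondegenerate and nonresonant.*

**Proof.** The kernels with full support form a product of open simplices. For nondegeneracy, it suffices to find one kernel whose return matrices at every $h$ span all $k\times k$ matrices. This property is then certified by determinants that are nonzero polynomials in the kernel.

Choose positive invertible matrices $G_0,G_1$ that generate the full matrix algebra. They exist because generating pairs are dense. Give each silent transition between histories the matrix weight $G_0$, and every other admissible transition the weight $G_1$.

The return matrices at the silent history include $G_0$ and $G_1G_0^D$, whose products span the full algebra. Paths to and from any other history have invertible weights, so the return matrices there also span it. Conjugating by the diagonal matrix of the Perron eigenvector, and dividing by the eigenvalue, turns these weights into a stochastic kernel with the same property.

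For nonresonance, fix $\beta$ and consider solutions with $w_\beta\ne0$. Let $t$ range over the $n+1$ consecutive integers starting at $\max_\gamma R_\gamma$. Let $h_t$ be the history just before a spike when $\beta$ fires alone with period $t$. Use as free coordinates all positive entries of the kernel except the $F(0,1\mid x_0,h,j)$, and put

$$\theta_t=F(e_\beta,1\mid x_0,h_t,1).$$

The history $h_t$ contains a spike followed by $t-1$ silent bins. Any closed path through it therefore has length at least $t$. A path of length exactly $t$ has a single spike, visits $h_t$ once, and leaves it by $e_\beta$. Consequently, $Z_t(w)-Z_t(0)$ does not involve $\theta_{t'}$ for $t'>t$. It is affine in $\theta_t$, with coefficient $w_\beta$ times a positive number.

We can thus solve the $n+1$ equations $Z_t(w)=Z_t(0)$ successively. This expresses the $n+1$ coordinates $\theta_t$ as rational functions of the other coordinates and the $n$ entries of $w$. The resonant kernels therefore lie in finitely many smooth images of sets of smaller dimension, and have measure zero. □

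## Appendix B: Equal Refractory Periods Can Conceal Missed Spikes

**Proposition 2.** *There are $\varepsilon\in(0,1/2)$ and two networks, each with $n=2$, $k=1$, $R_1=R_2=2$, and no stimulus, whose detected trains have the same law for*

$$p=(1-\varepsilon,\,1),\qquad p'=\big(1,\,(1+\varepsilon)^{-1}\big).$$

**Proof.** Index $3\times3$ matrices by the nonsilent letters $\mathsf X=(1,0)$, $\mathsf Y=(0,1)$, and $\mathsf B=(1,1)$. Let $J$ have ones in positions $\mathsf{XY}$ and $\mathsf{YX}$ and zeros elsewhere. Put $\Lambda=\operatorname{diag}(\varepsilon,-\varepsilon,-\varepsilon^2)$, and define

$$\Gamma(\tau)=\sum_{r\ge1}\Gamma_r\tau^r=\tau J+\mathbf 1\gamma(\tau)^{\top},\qquad
\gamma_{\mathsf X}=\gamma_{\mathsf Y}=\frac{\tau^2(1+\varepsilon^2\tau)}{2(1-\tau)},\quad
\gamma_{\mathsf B}=\frac{\tau^2}{1-\tau}.$$

For $M=I+\tau\Lambda J$, we have $\det M=1+\varepsilon^2\tau^2$ and

$$\operatorname{adj}(M)\Lambda\mathbf 1=(\varepsilon+\varepsilon^2\tau,\ -\varepsilon+\varepsilon^2\tau,\ -\varepsilon^2-\varepsilon^4\tau^2)^{\top}.$$

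It follows that

$$\det(I+\Lambda\Gamma)=\det M+\gamma^{\top}\operatorname{adj}(M)\Lambda\mathbf 1=1.\tag{B.1}$$

Define $f=\sum_rf_r\tau^r=\Gamma(I+\Lambda\Gamma)^{-1}$. As formal power series,

$$\Gamma=f+f\Lambda f+f\Lambda f\Lambda f+\cdots.\tag{B.2}$$

By equation B.1, the inverse of $I+\Lambda\Gamma$ is its adjugate, which is affine in $\gamma$. Hence $(1-\tau)^2f$ is a polynomial in $\varepsilon$ and $\tau$. For $\varepsilon\ne0$, we also have $f=\Lambda^{-1}\big(I-(I+\Lambda\Gamma)^{-1}\big)$ and

$$(I+\Lambda\Gamma)^{-1}=M^{-1}-(\det M)\,M^{-1}\Lambda\mathbf 1\gamma^{\top}M^{-1}.$$

The pole of $f$ at $\tau=1$ is therefore at most simple, with residue of rank at most one. So there is an $r_0\ge2$, independent of $\varepsilon$, such that the $f_r$ with $r\ge r_0$ all equal one matrix of rank at most one.

Moreover, $f_1=J$, and each $f_r$ with $r\ge2$ tends to $\mathbf 1(\frac12,\frac12,1)$ as $\varepsilon\to0$. Fix $\varepsilon\in(0,1/2)$ so small that all these matrices are positive.

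Consider words on the bins $-\ell,\dots,\ell$ that begin and end with $\mathsf B$. Let $\psi(u)$ be the product of the $f_r(a,b)$ over successive nonsilent letters $a,b$ of $u$, where $r$ is their distance. Let $\Psi(z)=\sum_u\psi(u)z^u$, with one variable for each neuron and interior bin. Put $q=(\varepsilon,-\varepsilon)$ in every interior bin, and define $\psi'$ by

$$\Psi(z+q)=\sum_v\psi'(v)z^v.$$

We claim that both $\psi$ and $\psi'$ vanish on inadmissible words, and are products of positive factors of bounded range on admissible words. For $\psi$, this holds because $f_1=J$ and the factor for a long gap splits into one factor at each end.

To compute $\psi'(v)$, sum over all ways of adding spikes to $v$, with weight $q_\beta$ for each added spike of $\beta$. By equation B.2, summing over the silent bins of $v$ replaces $f_r$ by $\Gamma_r$. It remains to allow each $\mathsf X$ to become $\mathsf B$ with weight $-\varepsilon$, and each $\mathsf Y$ with weight $\varepsilon$. Since $\Gamma_1=J$, such a change contributes only if both neighboring bins are silent.

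For $r\ge2$, the entry $\Gamma_r(a,b)=\gamma_r(b)$ does not depend on $a$, so the sum factors over letters. An $\mathsf X$ or $\mathsf Y$ with silent neighbors, at distance $r$ from the preceding nonsilent letter, contributes $\gamma_r(\mathsf X)-\varepsilon$ or $\gamma_r(\mathsf Y)+\varepsilon$. Every other nonsilent letter after the first contributes its entry of $\Gamma_r$. Since $\gamma_r\ge1/2$ for $r\ge2$, and $\gamma_r$ is constant for $r\ge3$, the claim follows.

Normalize the weights $\psi(u)$ and $\psi'(v)(1-q)^v$ to probability laws. By the Perron-Frobenius theorem, these converge locally as $\ell\to\infty$ to stationary Markov chains of finite order, with positive probability on exactly the admissible words. These are our networks. Their generating functions satisfy $G'(z)=G(q+(1-q)z)$, since this holds for each $\ell$. Therefore,

$$G'\Big(z_1,\frac{\varepsilon+z_2}{1+\varepsilon}\Big)=G\big(\varepsilon+(1-\varepsilon)z_1,\ z_2\big),$$

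which is the required equality of detected laws. □

## Appendix C: Convergence of the Corrected Valuations

**Proof of Theorem 2.** We may enlarge $W$ so that $W\ge2D2^{mD}$. This is at least $|S|+|S'|$ for any two systems under consideration.

We first replace systems by finite-dimensional objects. A *window model* consists of $F,P,\nu$ satisfying the hypotheses on networks and sorters in theorem 2, a probability vector $\mu$ on $S$, and a law $\pi$ for $(\omega_t)_{1-K<t\le W}$. We require that the columns of $P$ be ordered, that $\pi(s_1=(1,\dots,1))>0$, that $\pi(E)>0$, and that

$$\pi(s_1\cdots s_W=v\mid E)=\mu A_v\mathbf 1.$$

Every system in the theorem gives a window model, and the proof of theorem 1 on this window uses only these properties. Given two window models, either one is nondegenerate and nonresonant, or both have common detection probabilities. Thus the functions $\Phi_\chi$ determine $n$, $P$, and the law of $(x_t,s_t)_{1\le t\le W}$.

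There are finitely many choices of $n$, $k$, refractory periods, and transition graph. For each choice, the window models form a semialgebraic set. Indeed, nonresonance need only be checked for $t\le|S|$, by Newton's identities. The span of the return matrices is attained by words of bounded length, by the stabilization argument of section 3.3.1 applied to paths from $h$ to each history. The remaining quantifiers are removed by the Tarski-Seidenberg theorem.

The Taylor coefficients of the entire function $\Phi_\chi$ at $z=1$ are

$$\mathbb E\Big[1_{\{x_1\cdots x_W=\chi\}}\prod_{t,\alpha}\binom{y_{t\alpha}}{\kappa_{t\alpha}}\Big].\tag{C.1}$$

By equation 3.1, they are polynomials in $(\pi,P,\nu)$. Apply Hilbert's basis theorem to their differences between two window models, for each pair of discrete choices. It gives a finite list of these moments whose equality implies equality of all of them.

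Let $c$ be the vector of moments in this list, and let $\mathcal M$ be its semialgebraic range. We obtain a well-defined semialgebraic map $f$ on $\mathcal M$ that returns $n$, $P$, and the window law of $(x,s)$.

Let $\hat c$ be the vector of corresponding time averages. We next check that $\hat c-c=O_{\Pr}(T^{-1/2})$. Given $\omega$, the summands have bounded variances and are independent at distances exceeding $W+K$. Their conditional means are bounded functions of a finite window of $\omega$. It suffices to show that such functions $u_t$ have summable covariances.

The transition graph is strongly connected, aperiodic, and independent of the stimulus. All products of some fixed number of transition matrices therefore have entries bounded below. Given $x$, the network consequently forgets its state at a uniform geometric rate.

The conditional covariances of the $u_t$ given $x$ thus decay geometrically. Also, $\mathbb E[u_t\mid x]$ differs from a function of $x_{t-\ell},\dots,x_{t+W}$ by an amount geometrically small in $\ell$. Covariances of bounded functions of separated stretches of $x$ are at most a constant times the mixing coefficient. Taking $\ell$ to be half the lag proves summability. The same argument shows that the empirical window law of $(x,s)$ is within $O_{\Pr}(T^{-1/2})$ of its mean.

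Lemma 3 below now gives an estimator of $f(c)$ with error $O_{\Pr}(T^{-1/2})$. Since $\hat n$ is an integer, it is correct with probability tending to one. The supremum in equation 4.1 is the $\ell^1$ distance between $\hat\pi$ and the empirical window law, so the theorem follows. □

The lemma selects a stratum before projecting onto it. Heinrich and Kahn (2018) use a similar selection to obtain pointwise rates for finite mixtures.

**Lemma 3.** *Let $f$ be a semialgebraic map on a nonempty semialgebraic set $\mathcal M$. There are measurable maps $f_T$, with values in $f(\mathcal M)$, such that $f_T(\hat c)-f(c)=O_{\Pr}(T^{-1/2})$ whenever $c\in\mathcal M$ and $\hat c-c=O_{\Pr}(T^{-1/2})$.*

**Proof.** We use two facts (van den Dries, 1998, chaps. 4 and 7). The domain of a semialgebraic map can be partitioned into finitely many semialgebraic $C^1$ submanifolds, called cells, on which the map is $C^1$. The frontier $\bar C\setminus C$ of a nonempty semialgebraic set has smaller dimension than $C$.

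Put $\mathcal M_0=\mathcal M$. Given $\mathcal M_i$, take such a partition of it. Form the closure of the union of all frontiers of cells and all cells of nonmaximal dimension, and let $\mathcal M_{i+1}$ be its intersection with $\mathcal M_i$. The dimension decreases, so the sequence reaches the empty set.

A point $c\in\mathcal M_i\setminus\mathcal M_{i+1}$ has positive distance from $\mathcal M_{i+1}$. Near $c$, the set $\mathcal M_i$ is a single cell, so the restriction of $f$ to $\mathcal M_i$ is Lipschitz there.

Choose the largest $i$ with $\operatorname{dist}(\hat c,\mathcal M_i)\le T^{-1/4}$, taking $i=0$ if there is none. In a fixed dense sequence in $\mathcal M_i$, let $\tilde c$ be the first point whose distance from $\hat c$ is within $1/T$ of the infimum. Define $f_T(\hat c)=f(\tilde c)$.

With probability tending to one, the selected index satisfies $c\in\mathcal M_i\setminus\mathcal M_{i+1}$. In that event, $\|\tilde c-c\|\le2\|\hat c-c\|+1/T$, and the local Lipschitz bound completes the proof. □
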